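# ROTOM: A Random-Order, Tight, Online Matrix Mechanism for Linear Query Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A private query engine can exploit correlations among queries if it knows them in advance, but a forecast of the workload will miss some of them. We determine the cost of the missed queries when linear queries over a domain of size $n$ arrive in uniformly random order. For a stream with $B$ unpredicted queries, the LAPRAS mechanism of Mundra, Sealfon, Sun and Liu has total squared error at most a constant times that of the offline Matrix Mechanism, plus $O(B^3\ln(1/\delta)/\varepsilon^2)$. We give *ROTOM*, which has no such additive term. Its error on the unpredicted queries is within a factor $O(\log d/\log\log d)$ of the offline Matrix Mechanism for those queries, where $d=\min\{n,B\}$. The predicted queries are answered within a factor arbitrarily close to one. For fixed $\delta$, we prove a matching lower bound against all private online mechanisms.

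## 1 Introduction

Many analyses of sensitive data consist of linear queries, such as counts, ranges and marginals. Under **differential privacy (DP)**, the noise needed to answer them depends on how they overlap. The Matrix Mechanism [13] chooses the best correlated Gaussian noise for a workload $Q$. We write $\mathrm{MM}(Q)$ for its expected total squared error.

An interactive system must answer each query before it sees the next, so it cannot run this optimization directly. Mundra, Sealfon, Sun and Liu [15] study a model in which $S$ queries arrive in random order and an oracle supplies a predicted set $P$. Suppose that $P\subseteq Q$ and that $B$ queries are unpredicted. Their main theorem bounds the expected total squared error of LAPRAS by

$$c\cdot \mathrm{MM}(Q)+c\,B^3\ln(1/\delta)/\varepsilon^2. \tag{1}$$

The second term comes from adding independent noise to the unpredicted queries. Sharper composition can lower its exponent, but it cannot use the structure of those queries. For example, $B$ interval queries through a common point need total variance of order $B^2$ with independent noise, and only $O(B\log^2B)$ offline.

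We propose **ROTOM**, which learns this structure from the stream. Put

$$\ell(d)=\frac{\ln(d+16)}{\ln\ln(d+16)},$$

and let $Q_{\rm bad}$ be the unpredicted queries. Our contributions are as follows.

- **Utility guarantee (Theorem 4.8).** For every $\eta\in(0,1)$, the error of ROTOM is at most
$$\frac{\mathrm{MM}(P)}{1-\eta}+O\!\left(\frac{\ell(\min\{n,B\})}{\eta}\right)\mathrm{MM}(Q_{\rm bad}).$$
This implies (1), and it adapts to the workload even when nothing is predicted.
- **Robustness.** However wrong $P$ is, the error is also $O(\ell(\min\{n,S\})/\eta)\cdot\mathrm{MM}(Q)$. The robustness guarantee of [15] compares only with independent noise.
- **Optimality (Theorem 5.1).** For fixed $\delta$, no private online mechanism improves the factor $\ell(\min\{n,B\})$ by more than a constant. In a worst-case order the factor can be $\Omega(B/\log^2B)$, so random order gives an exponential gain in $B$.

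## 2 Related Works

The closest upper bound is due to Nikolov, Tang and Ullman [17], who compute matrix factorizations online. Their mechanism gives each query variance proportional to $\gamma_2(Q)^2\log^6 n$, times a further logarithmic factor for the unknown scale. Here $\gamma_2(Q)^2$ is the optimal offline *maximum* variance, which is at least the optimal average variance that we compete with. Nikolov and Tang [16] extend polylogarithmic guarantees to adaptive queries. They also prove a lower bound of $\Omega(\sqrt{\log n}/\log\log n)$ on the ratio for maximum absolute error. Both papers allow any arrival order. Our upper bound needs random order, and in return it is tight and holds uniformly over arbitrarily large domains. Our lower bound holds even in random order. Other work reuses earlier noisy answers [11, 14], without a competitive guarantee against the Matrix Mechanism.

We borrow several ideas. Combining forward and reverse martingales over sample prefixes is due to Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1]; Lemma A.1 is a matrix version of their argument. Gaussian PAC-Bayes smoothing of quadratic forms appears in [3, 18]. Keeping a simulated solution stationary while real elements replace simulated ones is the principle of Aminian, Niazadeh and Nuti [2]. We implement it with Metropolis exchanges and proportional fairness [10]. Our lower bound uses the covariance reduction of [5, 8, 16]. Trees whose levels arrive bottom-up also appear in random-order load balancing [9].

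## 3 Privacy Tools

The data is a histogram $x\in\mathbb Z_{\ge0}^n$, and adjacent histograms differ by a standard basis vector. A query is a vector $q\in\mathbb R^n$, with answer $\langle q,x\rangle$. The notation $\lesssim$ hides absolute constants.

**Definition 3.1 (Differential Privacy [7]).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(x)\in O]\le e^\varepsilon\Pr[\mathcal A(x')\in O]+\delta$ for all adjacent $x,x'$ and all events $O$.

**Theorem 3.2 (Gaussian Mechanism [4, 7]).** For $\varepsilon>0$ and $\delta\in(0,1)$, there is a least $\sigma=\sigma(\varepsilon,\delta)$ such that releasing $Zx+N(0,\sigma^2I)$ is $(\varepsilon,\delta)$-DP for every matrix $Z$ whose columns have Euclidean norm at most $1$. If $\varepsilon<1$, then $\sigma^2\le2\ln(1.25/\delta)/\varepsilon^2$.

We state variances in units of $\sigma^2$. To *measure* $b\in\mathbb R^n$ with variance $v$ is to compute $\langle b,x\rangle+N(0,\sigma^2v)$ with fresh noise. This puts *load* $b_i^2/v$ on coordinate $i$. Zero vectors need no noise and add no load. By Theorem 3.2, a fixed list of measurements is private if every coordinate has total load at most $1$. To run a procedure *with budget $w$* is to divide its variances by $w$, which multiplies its loads by $w$.

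For a family $A$ of queries, let $W_A$ be the matrix with these rows. Repeated queries count as distinct members.

**Definition 3.3 (Matrix Mechanism [8, 13]).** A matrix $K$ is *feasible* for $A$ if $K\succeq cc^\top$ for every column $c$ of $W_A$. Let $K_A$ be a feasible matrix of least trace, and put $\Gamma(A)=\operatorname{tr}K_A$. The Matrix Mechanism releases $W_Ax+N(0,\sigma^2K_A)$, so $\mathrm{MM}(A)=\sigma^2\Gamma(A)$.

For $K\succeq0$, feasibility means that every column $c$ lies in the range of $K$ and has $c^\top K^+c\le1$. The mechanism is therefore implemented with load at most $1$ by measuring the rows of $(K_A^+)^{1/2}W_A$ with variance $1$. Conversely, if $W_A=YZ$ and the columns of $Z$ have norm at most $1$, then $YY^\top$ is feasible. We use three elementary facts.

- **(F1)** Principal submatrices of feasible matrices are feasible for the corresponding subfamilies. Hence $\Gamma$ is monotone, and a uniformly random subfamily $A'$ of a fixed size has $\mathbb E\Gamma(A')\le\Gamma(A)|A'|/|A|$.
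- **(F2)** $\sum_{q\in A}\|q\|_\infty^2\le\Gamma(A)\le|A|\sum_{q\in A}\|q\|_\infty^2$, and $\|W_A\|_F^2\le n\Gamma(A)$.
- **(F3)** The range of $K_A$ is the column span of $W_A$, because compressing to that span preserves feasibility. On the span, $K_A^+$ minimizes the strictly convex function $\operatorname{tr}Y^{-1}$ subject to the linear constraints $c^\top Yc\le1$. In particular, $K_A$ is unique.

**Definition 3.4 (Private Online Query Answering [15]).** A fixed unknown family $Q$ of $S$ queries arrives in uniformly random order. The mechanism knows $S$ and a predicted family $P$, and it must answer each query on arrival. Its transcript must be $(\varepsilon,\delta)$-DP for every fixed query sequence. Its error is
$$\mathrm{err}=\mathbb E\sum_t(\hat a_t-\langle q_t,x\rangle)^2,$$
where $\hat a_t$ is its $t$-th answer.

A query is *good* if it appears in $P$, and *bad* otherwise. There are $B=|Q_{\rm bad}|$ bad queries, and $B$ is unknown. If a good query repeats, we take $P$ to list it at least that many times. We allow $P$ to contain queries that never arrive.

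## 4 ROTOM

ROTOM is built from a routine STREAM that needs no predictions and has load at most $6$.

> **Algorithm 1 (ROTOM).**
> 1. Run the Matrix Mechanism on $P$ with budget $1-\eta$.
> 2. Run STREAM on the bad queries with budget $\eta/12$.
> 3. Run another copy of STREAM on all queries with budget $\eta/12$.
> 4. Each query receives two estimates with known variances. Output the one with the smaller variance.

STREAM writes each new query as a combination of earlier queries plus a residual. It answers the combination from a batch release and measures the residual. The main difficulty is to decide online how accurately each residual can be measured, without a union bound over the $n$ coordinates. The routine solves polynomially many convex programs of polynomial size. We assume exact solutions and real arithmetic.

### 4.1 Privacy Budget Allocation

We describe the copy of STREAM that handles the $B$ bad queries.

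#### 4.1.1 Allocation Across Epochs

Each of the first $15$ bad queries $q$ is measured with variance $15\|q\|_\infty^2$. Define
$$B_{-1}=0,\qquad B_0=15,\qquad B_{i+1}=B_i+\lfloor B_i/5\rfloor.$$
Epoch $i\ge0$ answers the bad queries numbered $B_i+1,\dots,\min\{B_{i+1},B\}$.

At the start, draw $S$ independent uniform points in $[0,1]$ and assign them in increasing order to the stream positions. Let $\tau_i$ be the point assigned to the $B_i$-th bad query, with $\tau_{-1}=0$. Epoch $i$ runs with budget
$$w_i=\sqrt{\tau_i}-\sqrt{\tau_{i-1}}.$$
This is known before the epoch begins, and $\sum_iw_i\le1$. As in [15], arrival positions substitute for knowledge of $B$.

Now fix an epoch, and describe it with budget $1$. Let $m=\lfloor B_i/5\rfloor\ge3$. The epoch uses three groups of rows:

- the *training sequence* $T=(v_1,\dots,v_{2m})$, consisting of the first $2m$ bad queries;
- the *buffer*, consisting of the next $3m$ bad queries;
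- its own *arrivals* $u_1,\dots,u_{m'}$, where $m'\le m$.

Let $U$ consist of the buffer and the arrivals. Put $E=T\cup U$ and $A_j=\{v_1,\dots,v_j\}$. Set
$$M=\max_{q\in T}\|q\|_\infty^2,\qquad D=\min\{m,n^2\},\qquad R=\lceil2\log_2D\rceil+4.$$
Let $\mathbb D=\{2^j:j\in\mathbb Z\}$ and $\Lambda=\mathbb D\cap[M/(2D),\,2MD]$. The extreme elements of $\Lambda$ satisfy $\lambda_{\min}\le M/D$ and $\lambda_{\max}\ge MD$. If $M=0$, then $\Lambda$ is empty and all steps involving it are skipped.

#### 4.1.2 Splitting a Query

Let $A$ be a family of rank $r$, and let $\Pi_0$ project onto the column span of $W_A$. Put
$$\widehat K_A=K_A+(\Gamma(A)/r)\,\Pi_0,$$
with $\widehat K_A=0$ if $r=0$. This matrix is feasible and has trace $2\Gamma(A)$. For a *level* $\lambda\in\{0\}\cup\mathbb D$, let $\Pi_\lambda=\Pi_\lambda(A)$ project onto its eigenspaces with eigenvalue greater than $\lambda$.

A row $s\in A$ is *eligible* at $\lambda\in\mathbb D$ if $(\widehat K_A)_{ss}\le\lambda/2$. It is eligible at $0$ if $(\Pi_0)_{ss}\le1/2$. In both cases $\omega=(\Pi_\lambda)_{ss}\le1/2$, and we define

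$$\beta_\lambda(A,s)=\frac{(I-\Pi_\lambda)e_s}{1-\omega},\qquad \alpha_\lambda(A,s)=e_s-\beta_\lambda(A,s)=\frac{\Pi_\lambda e_s-\omega e_s}{1-\omega}. \tag{2}$$

For an ineligible row, both vectors are zero. We extend them by zeros outside $A$. Note that the $s$-th entry of $\alpha_\lambda(A,s)$ is zero.

Each $u\in U$ receives an independent uniform *label* $j_u\in\{m+1,\dots,2m\}$. Let $A(u)=A_{j_u-1}\cup\{u\}$, and define
$$\alpha_{u,\lambda}=\alpha_\lambda(A(u),u),\qquad b_{u,\lambda}=W_{A(u)}^\top\beta_\lambda(A(u),u).$$
Eligibility of $u$ always refers to $A(u)$. At an eligible level,

$$u=W_T^\top\alpha_{u,\lambda}+b_{u,\lambda}, \tag{3}$$

and $b_{u,0}=0$. For $\lambda\in\mathbb D$, the *demand* $a_{u,\lambda}\in\mathbb R^n_{\ge0}$ has entries $(b_{u,\lambda})_i^2/\lambda$. It is the load of measuring the residual with variance $\lambda$.

#### 4.1.3 Allocation Within an Epoch

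Let $C_1$ be the absolute constant of Lemma 4.1. For $F\subseteq U$, the *fair allocation* $\psi(F)$ is the unique solution of

$$\max\sum_{u\in F,\,\lambda\in\Lambda}\lambda\ln\psi_{u,\lambda}\quad\text{subject to}\quad 0<\psi_{u,\lambda}\le1,\qquad\sum_{u,\lambda}\psi_{u,\lambda}a_{u,\lambda}\le2C_1\mathbf 1. \tag{4}$$

We run $N=\lceil2R/\log_2R\rceil$ *lanes*. At step $t$, lane $k\in\{0,\dots,N-1\}$ is responsible for the levels
$$I_{k,t}=\Lambda\cap[\theta_{k,t},R\theta_{k,t}),\qquad\text{where }\ \theta_{k,t}=\lambda_{\min}R^k2^{-Rt/m}.$$
For each $t\le m$ these sets partition $\Lambda$, because $\lambda_{\max}/\lambda_{\min}\le4D^2<2^R$. Each lane moves from expensive levels to cheap ones over time. This is what lets one lane handle about $\log R$ levels at once.

Each lane has three *layers* of $m$ ordered slots, initially filled with its own copy of the buffer. At step $t$, each layer creates a *reservation* $y_{t,\lambda}\in\mathbb R$ for each $\lambda\in I_{k,t}$. Let $\varphi(z)=2\sin^2(\pi z)\mathbf 1_{[0,1]}(z)$, which is a probability density. If a layer holds the set $F$, with row $o_s$ in slot $s$, the likelihood of its earlier reservations is
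$$\mathcal L(F)=\prod_{s<t}\ \prod_{\lambda\in I_{k,s}}\varphi\big(\ln\psi_{o_s,\lambda}(F)-y_{s,\lambda}\big).$$

Step $t$ of the lane starts with $u_t$ in an *outside position* numbered $t$. It then does the following for layers $1,2,3$ in turn.

1. Propose exchanging the row in slot $t$ with the row now in outside position $t$. This would change $F$ to a set $F'$. Accept with probability $\min\{1,\mathcal L(F')/\mathcal L(F)\}$.
2. With $F$ and $o_t$ as they now stand, set $y_{t,\lambda}=\ln\psi_{o_t,\lambda}(F)-\zeta_\lambda$ for each $\lambda\in I_{k,t}$. The $\zeta_\lambda$ are fresh independent samples from $\varphi$.

A displaced buffer row thus goes on to the remaining layers. The arrival $u_t$ *succeeds* at $\lambda\in I_{k,t}$ if three conditions hold: it is eligible at $\lambda$, it enters a layer of lane $k$, and $\psi_{u_t,\lambda}=1$ in that layer immediately afterwards. Otherwise it *fails* at $\lambda$.

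> **Algorithm 2 (One epoch).** Put $L=6C_1N$. Obtain $\tilde a_T=W_Tx+N(0,\sigma^2K_T)$ and $\tilde x=x+N(0,\sigma^2I)$. For each arrival $u$, perform one step of every lane. Then use the first rule that applies.
>
> (a) If $u$ is the $j$-th arrival with $\|u\|_\infty^2>M$, measure $u$ with variance $j(j+1)\|u\|_\infty^2$.
>
> (b) If $u$ is eligible at $0$, answer $\langle\alpha_{u,0},\tilde a_T\rangle$.
>
> (c) If $u$ succeeds at some level, let $\lambda$ be the least such level. Measure $b_{u,\lambda}$ with variance $eL\lambda$, and add $\langle\alpha_{u,\lambda},\tilde a_T\rangle$.
>
> (d) If this rule has been used fewer than $D$ times, measure $u$ with variance $MD$.
>
> (e) Answer $\langle u,\tilde x\rangle$.

By (3), every answer is unbiased.

### 4.2 Theoretical Analysis

In Lemmas 4.1–4.5 we condition on the set $E$, whose order is then uniformly random, and write $\Gamma=\Gamma(E)$. For the row $u$ in any fixed buffer or arrival position, we use the following symmetry:

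$$|A(u)|>m,\quad\text{and given }A(u),\text{ the row }u\text{ is uniform in it.} \tag{5}$$

The first two lemmas control the two terms of (3). Their proofs are in Appendix A.

**Lemma 4.1 (Residual Demand).** There are an absolute constant $C_1$ and a random variable $h\ge0$, determined by $T$ and the labels, such that $\mathbb Eh\lesssim\Gamma$ and, simultaneously for all $p\in\mathbb R^n_{\ge0}$,
$$\sum_{u\in U}\sum_{\lambda\in\mathbb D}\min\{\lambda,\langle p,a_{u,\lambda}\rangle\}\le h+C_1\|p\|_1.$$

**Lemma 4.2 (Reused Noise).** $\ \mathbb E\sum_{u\in U}\max_\lambda\alpha_{u,\lambda}^\top K_T\,\alpha_{u,\lambda}\lesssim R^{3/4}\,\Gamma$.

For each $F$, fix Lagrange multipliers $p\ge0$ for the $n$ capacity constraints in (4). Define the *charges*
$$\chi_{u,\lambda}(F)=\psi_{u,\lambda}(F)\langle p,a_{u,\lambda}\rangle,\qquad\chi_u(F)=\sum_{\lambda\in\Lambda}\chi_{u,\lambda}(F).$$

**Lemma 4.3 (Stability).** For all $F\subseteq U$ and $u\in F$:

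1. $\sum_{v\in F}\chi_v(F)\le2h$;
2. if $\psi_{u,\lambda}(F)<1$, then $\chi_{u,\lambda}(F)=\lambda$;
3. $\sum_{v\in F-u}\sum_{\lambda\in\Lambda}\lambda\big(\ln\psi_{v,\lambda}(F)-\ln\psi_{v,\lambda}(F-u)\big)^2\le\chi_u(F)$.

*Proof.* We drop subscripts. The optimality conditions give $\lambda/\psi\ge\langle p,a\rangle$, with equality if $\psi<1$. This proves part 2 and shows that $\chi=\min\{\lambda,\langle p,a\rangle\}$. Complementary slackness gives $\sum\chi=2C_1\|p\|_1$. Lemma 4.1 then gives $\sum\chi\le h+\frac12\sum\chi$, which is part 1.

For part 3, let $\psi'=\psi(F-u)$, and let all sums run over $v\in F-u$ and $\lambda\in\Lambda$. Since $\psi'\le\psi$ wherever $\psi=1$,
$$\sum\frac\lambda\psi(\psi'-\psi)\le\sum\langle p,a\rangle(\psi'-\psi)\le2C_1\|p\|_1-\big(2C_1\|p\|_1-\chi_u(F)\big)=\chi_u(F).$$
The restriction of $\psi$ satisfies the constraints for $F-u$, so optimality of $\psi'$ gives $\sum(\lambda/\psi')(\psi-\psi')\le0$. Add the two inequalities and use $z+z^{-1}-2\ge(\ln z)^2$. ∎

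An *arrangement* of a lane is a bijection from its $3m$ slots and $m'$ outside positions to $U$. For the analysis, future arrivals are regarded as already occupying their outside positions.

**Lemma 4.4 (Stationarity).** Condition on $T$ and the labels, and fix a lane. Before every step, its arrangement is uniform. Given the arrangement, the differences $\ln\psi_{o_s,\lambda}(F)-y_{s,\lambda}$, over all existing reservations in its three layers, are independent with density $\varphi$.

*Proof.* The claim holds initially by random order. It says that the joint density of the arrangement and the reservations is proportional to the product of the three likelihoods. A proposed exchange is an involution on arrangements and changes only one likelihood. The probability flows in its two directions are equal, since both are the same multiple of $\min\{\mathcal L(F),\mathcal L(F')\}$. So the exchange preserves the joint law. New reservations are drawn from exactly the claimed conditional law. ∎

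**Lemma 4.5 (Cost of Failures).** Let $\Phi=\sum_{t\le m'}\sum_{\lambda\in\Lambda}\lambda\,\mathbf 1[u_t\text{ fails at }\lambda]$. Then $\mathbb E\Phi\lesssim\Gamma$.

*Proof.* We bound the three causes of failure separately.

**Ineligibility.** The levels at which $u$ is ineligible sum to at most $4(\widehat K_{A(u)})_{uu}$. By (5), this has mean at most $8\Gamma/m$.

For the other two causes, condition on $T$ and the labels. Consider lane $k$ just before step $t$. For $l=1,2,3$, let $F_l$ be the set in layer $l$, let $g_l$ be the row in its slot $t$, and let $F_l'=F_l-g_l+u_t$. Put
$$X=\sum_{l=1}^3\big(\chi_{g_l}(F_l)+\chi_{u_t}(F_l')\big).$$
By Lemma 4.4, the joint law of these objects does not depend on $k$. Moreover, $g_l$ is uniform in $F_l$ and $u_t$ is uniform in $F'_l$. So Lemma 4.3(1) gives $\mathbb EX\le12h/m$.

**Allocation below one.** If $u_t$ enters layer $l$ with $\psi_{u_t,\lambda}<1$, then $\lambda=\chi_{u_t,\lambda}(F'_l)$. Each level belongs to one lane, and the mean of this charge is the same in every lane. Summing over all levels, this cause contributes at most $\mathbb EX$ at step $t$.

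**Three rejections.** Fix the arrangement. Let $\Delta_l$ be the total variation distance between the laws of layer $l$'s earlier reservations under $F_l$ and under $F_l'$. If $u_t$ is proposed to that layer, it is rejected with probability
$$\int\big(\mathcal L(F_l)-\mathcal L(F_l')\big)_+\,dy=\Delta_l.$$
The layers are independent given the arrangement, so all three reject $u_t$ with probability $\Delta_1\Delta_2\Delta_3$.

For $v\in F_l-g_l$, put $d_l(v)=\sum_\lambda\lambda(\ln\psi_{v,\lambda}(F_l)-\ln\psi_{v,\lambda}(F'_l))^2$. Two applications of Lemma 4.3(3) give $\sum_vd_l(v)\le2X$.

Since $\|(\sqrt\varphi)'\|_2=\pi$, shifting $\sqrt\varphi$ by $z$ moves it by at most $\pi|z|$ in $L_2$. The squared $L_2$ distance between square roots of densities is subadditive over products, and it bounds the squared total variation distance. Every $\lambda\in I_{k,s}$ is at least $\theta_{k,s}$. Therefore
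$$\Delta_l^2\le\pi^2\sum_{s<t}\frac{d_l(o_s)}{\theta_{k,s}},$$
where $o_s$ is the row in slot $s$ of layer $l$.

Now condition only on the sets $F_l$, the rows $g_l$, and $u_t$. The other $m-1$ rows of each layer are in uniform order, independently across layers. Also,
$$\sum_{s<t}\frac1{\theta_{k,s}}\le\frac1{\theta_{k,t}(2^{R/m}-1)}\le\frac m{R\theta_{k,t}\ln2}.$$
Put $z_k=R\theta_{k,t}$. The $\Delta_l$ are thus conditionally independent, with second moments $O(X/z_k)$. So all three layers reject with conditional probability $O(\min\{1,(X/z_k)^{3/2}\})$.

The levels in $I_{k,t}$ sum to at most $2z_k$. The law of $X$ does not depend on $k$, and the $z_k$ grow geometrically. Hence this cause contributes at most a constant times
$$\mathbb E\sum_kz_k\min\{1,(X/z_k)^{3/2}\}\lesssim\mathbb EX.$$

Sum the three bounds over $t\le m$ and use $\mathbb Eh\lesssim\Gamma$. ∎

**Lemma 4.6 (Budget Soundness).** For every query sequence, almost surely, Algorithm 2 has load at most $5$ and STREAM has load at most $6$.

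*Proof.* An exchange leading to likelihood zero is never accepted. So every reservation satisfies $e^{y_{s,\lambda}}\le\psi_{o_s,\lambda}(F)$ at all times.

If $u_t$ succeeds at $\lambda$, then $y_{t,\lambda}\ge-1$, and $u_t$ never leaves its slot. In the final allocation of its layer, therefore, $\psi_{u_t,\lambda}\ge1/e$. Its measurement has load $a_{u_t,\lambda}/(eL)\le\psi_{u_t,\lambda}a_{u_t,\lambda}/L$. There are $3N$ layers, each of capacity $2C_1$, so rule (c) has total load at most $6C_1N/L=1$.

Each of $\tilde a_T$, $\tilde x$, rule (a) and rule (d) also has load at most $1$. In STREAM, the first $15$ queries have load at most $1$, and the epochs add at most $5\sum_iw_i\le5$. ∎

**Theorem 4.7 (Privacy Guarantee).** ROTOM is $(\varepsilon,\delta)$-DP for every fixed query sequence.

*Proof.* Condition on all randomness except the Gaussian noise. This randomness is independent of $x$, and it fixes all measurement vectors and variances. The total load is at most $(1-\eta)+2\cdot6\cdot\eta/12=1$. The answers are functions of the measurements, so Theorem 3.2 applies. Averaging over the conditioning preserves DP. ∎

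**Theorem 4.8 (Utility Guarantee).** There is an absolute constant $C$ such that, for all $Q,P,x,\varepsilon,\delta$ and all $\eta\in(0,1)$, ROTOM satisfies
$$\mathrm{err}\le\min\left\{\frac{\mathrm{MM}(P)}{1-\eta}+\frac C\eta\,\ell(\min\{n,B\})\,\mathrm{MM}(Q_{\rm bad}),\ \ \frac C\eta\,\ell(\min\{n,S\})\,\mathrm{MM}(Q)\right\}.$$

*Proof.* **One epoch.** We first bound the total variance of Algorithm 2 given $E$. By (F2), $\|q\|_\infty^2\le\Gamma$ for every $q\in E$. In particular, $M\le\Gamma$.

If rule (a) is used at least $j$ times, then the $j$ rows of $E$ of largest $\ell_\infty$ norm all lie outside $T$. Since $|T|\ge|E|/3$, this has probability at most $(2/3)^j$. The expected cost of rule (a) is therefore at most $\Gamma\sum_jj(j+1)(2/3)^j\lesssim\Gamma$.

The noise in $\tilde a_T$ contributes $O(R^{3/4}\Gamma)$ to rules (b) and (c), by Lemma 4.2.

Let $N_0$ count the arrivals that are ineligible at $0$. A projection of rank at most $n$ has at most $2n$ diagonal entries above $1/2$. So (5) gives $\mathbb EN_0\le\min\{m,2n\}\le2D$.

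The level used in rule (c) equals $\lambda_{\min}$ plus the sum of the lower levels in $\Lambda$, all of which failed. In rule (d), $MD$ is at most the failed level $\lambda_{\max}$. By Lemma 4.5, the fresh noise in these two rules costs at most
$$eL\cdot\mathbb E\big[(\Gamma/D)N_0+\Phi\big]\lesssim L\Gamma.$$

Rule (e) is reached only if $N_0>D$. This requires $D=n^2$, and by Markov's inequality it has probability at most $2/n$. The rule then costs at most $\|W_E\|_F^2\le n\Gamma$.

We have $L+R^{3/4}\lesssim R/\log R$ and $D\le\min\{n,B\}^2$. So the epoch has expected total variance $O(\ell(\min\{n,B\}))\,\Gamma(E)$.

**All epochs.** The points assigned to the bad queries are the order statistics of $B$ independent uniform variables. They are independent of the relative order of those queries.

Consider an epoch with $B_i<B$, and put $g=B_i-B_{i-1}$. Then $g\ge\max\{3,B_i/8\}$. The gap $\tau_i-\tau_{i-1}$ has law $\mathrm{Beta}(g,B+1-g)$, and $1/w_i\le2\sqrt{\tau_i}/(\tau_i-\tau_{i-1})$. By Cauchy–Schwarz,
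$$\mathbb E\frac1{w_i}\le2\left(\frac{B_i}{B+1}\cdot\frac{B(B-1)}{(g-1)(g-2)}\right)^{1/2}\lesssim\sqrt{B/B_i}.$$
By (F1), $\mathbb E\Gamma(E)\le(2B_i/B)\Gamma(Q_{\rm bad})$. Epoch $i$, run with budget $w_i$, therefore costs
$$O(\ell(\min\{n,B\}))\sqrt{B_i/B}\;\Gamma(Q_{\rm bad}).$$
Since $B_{i+1}\ge8B_i/7$, the factors $\sqrt{B_i/B}$ have bounded sum. By (F2), the first $15$ queries cost at most $15\Gamma(Q_{\rm bad})$.

Steps 1 and 2 of Algorithm 1 now give the first bound. The same analysis applied to step 3 gives the second. Step 4 attains their minimum. ∎

To recover (1), suppose that $P\subseteq Q$ and that all queries have $\|q\|_\infty\le1$. Then $\mathrm{MM}(P)\le\mathrm{MM}(Q)$ by (F1), and $\mathrm{MM}(Q_{\rm bad})\le\sigma^2B^2$ by (F2). Even on the worst workloads, $B^3$ improves to $B^2\ell(B)$. For interval queries it improves to $B\,\ell(B)\log^2B$.

## 5 Lower Bound

**Theorem 5.1 (Optimality).** There are absolute constants $c,d_0>0$ with the following property. Let $d=\min\{n,B\}\ge d_0$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/4$. For every $(\varepsilon,\delta)$-DP online mechanism with $P=\emptyset$, there are a histogram $x$ and a family $Q$ of $B$ queries in $[0,1]^n$ such that, in random order,
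$$\mathrm{err}\ge c\,\ell(d)\,\Gamma(Q)/\varepsilon^2>0.$$

For fixed $\delta>0$ we have $\sigma^2=O(1/\varepsilon^2)$, so this matches Theorem 4.8.

*Proof.* **Reduction to matrices.** Draw $x$ uniformly from $\{1,\dots,\lceil20/\varepsilon\rceil\}^n$. For a fixed query sequence, let $z$ be the vector of errors. We may assume that it has finite second moments. Put $K=22\varepsilon^2\,\mathbb Ezz^\top$. Since the mechanism is online, the leading $t\times t$ block of $K$ depends only on $q_1,\dots,q_t$.

We claim that $K$ is feasible. DP bounds the total variation distance between outputs on adjacent inputs by $(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)\le3\varepsilon/4$. The laws of $x$ and $x+e_i$ are within $\varepsilon/20$. So for every column $c_i$ of the query matrix, the laws of $z$ and $z+c_i$ are within $0.8\varepsilon$.

Fix $\vartheta$ with $a=|\langle\vartheta,c_i\rangle|>0$. Comparing distribution functions shows that $\langle\vartheta,z\rangle$ lies in any half-open interval of length $a$ with probability at most $0.8\varepsilon$. Add an independent uniform variable on $[-a/2,a/2]$. The sum has density at most $0.8\varepsilon/a$, and hence second moment at least $a^2/(12(0.8\varepsilon)^2)$. Subtracting $a^2/12$ gives $\mathbb E\langle\vartheta,z\rangle^2\ge a^2/(22\varepsilon^2)$, which proves the claim.

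**The workload.** Let $k$ be the largest integer with $2k^{8k}\le d$, so that $k=\Theta(\ell(d))$. Take a complete tree of depth $k$ with branching $b=k^8$, and identify its leaves with distinct coordinates. For a node $v$ at depth $j\ge1$, let $\mathbf 1_v$ indicate the leaves below $v$, and put $q_v=b^{-j/2}\mathbf 1_v$.

Draw $B$ queries independently. Each equals $q_v$ with probability $\nu=1/(k^2B)$ for each non-root node $v$, and is zero otherwise. Given the resulting multiset $Q$, the order is uniform.

**Offline cost.** Measure $\mathbf 1_v$ once for each node $v$ that occurs. Use variance $2$ if no proper ancestor of $v$ occurs, and variance $2k$ otherwise. The load is at most $1$. Given that the $t$-th query is $q_v$, a proper ancestor occurs with probability at most $kB\nu=1/k$. The squared coefficients $b^{-j}$ sum to $k$ over all nodes. Hence
$$\mathbb E\Gamma(Q)\le B\nu\cdot k\cdot4=4/k.$$

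**Online cost.** Form $2k$ consecutive blocks of $w=\lfloor B/(2k)\rfloor$ positions, and fix a shift $s\in\{0,\dots,k-1\}$. Assign block $s+k-j+1$ to depth $j$, so that deeper nodes get earlier blocks. A node is *timely* if it occurs in its block. This has probability
$$\rho=1-(1-\nu)^w\ge w\nu/2\ge1/(8k^3).$$

Let $G_s$ be the event that every internal node has at least $(1-1/k)b\rho$ timely children. Occupancy indicators are negatively associated, so Chernoff bounds apply to them [6]. Each node violates the condition with probability at most $\exp(-b\rho/(2k^2))\le e^{-k^3/16}$. Thus $\Pr[G_s]\ge1/2$ when $d_0$ is large.

On $G_s$, select a binary subtree: starting at the root, choose two timely children of each selected internal node uniformly at random. For a selected non-root node $v$, let $j(v)$ be its depth and $t(v)$ its first occurrence in its block.

Let $Z$ be the matrix with rows $2^{-j(v)/2}\mathbf 1_v$, restricted to the $2^k$ selected leaves. Over the selected sibling pairs $v,v'$, the normalized vectors $e_v-e_{v'}$ are orthonormal, and so are the normalized vectors $\mathbf 1_v-\mathbf 1_{v'}$. Pairing these two vectors through $Z$ gives $2^{k/2-j}$ for each of the $2^{j-1}$ pairs at depth $j$. So the nuclear norm of $Z$ is at least $2^{k/2}k/2$.

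If $K'$ is feasible for $Z$, the factorization $Z=K'^{1/2}\cdot(K'^+)^{1/2}Z$ bounds that norm by $(2^k\operatorname{tr}K')^{1/2}$. Taking $K'$ to be the rescaled principal submatrix of $K$ gives

$$\sum_{v\text{ selected}}(b/2)^{j(v)}K_{t(v)t(v)}\ge k^2/4. \tag{6}$$

Now condition on $q_1,\dots,q_t$, where $q_t=q_v$, the node $v$ has depth $j$, and $t$ lies in its block. The blocks of its $j-1$ non-root proper ancestors are disjoint and lie in the future. All these ancestors are therefore timely with probability $\rho^{j-1}$. So the conditional probability that $G_s$ holds and $v$ is selected is at most
$$\rho^{j-1}\left(\frac2{(1-1/k)b\rho}\right)^j\le\frac4\rho\left(\frac2b\right)^j.$$
The conditioning fixes $K_{tt}$. Taking expectations in (6) gives
$$\frac{k^2}8\le\frac4\rho\,\mathbb E\sum_{t:\,q_t\ne0}K_{tt}\,\mathbf 1[t\text{ lies in the block assigned to the depth of }q_t].$$
Each $t$ is counted for at most one shift. Summing over the $k$ shifts yields
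$$\mathbb E\sum_{t:\,q_t\neq0}K_{tt}\ge\frac{\rho k^3}{32}\ge\frac1{256}\ge\frac k{1024}\,\mathbb E\Gamma(Q).$$
Both the sum and $\Gamma(Q)$ vanish when all queries are zero. So some nonzero multiset $Q$ has $\mathbb E[\operatorname{tr}K\mid Q]\ge k\Gamma(Q)/1024$. For this $Q$, some histogram $x$ has at least the average error. ∎

**Remark 5.2 (Worst-case order).** The binary search argument of [16] adapts to total squared error. Take the domain $\{0,1\}^B$ and a uniform string $s$. In order, ask the indicators $q_t$ of the strings beginning with $s_1\cdots s_{t-1}1$. These are interval queries in the position of first disagreement with $s$, so the binary tree mechanism [7] gives $\Gamma(Q)=O(B\log^2B)$.

The column indexed by $s$ is $s$ itself. With $K$ as above, the Cholesky factorization of $K+I$ gives $1\ge\sum_t(s_t-\mu_t)^2/(K_{tt}+1)$, where $\mu_t$ and $K_{tt}$ depend only on $s_1,\dots,s_{t-1}$. Hence $\sum_t\mathbb E(K_{tt}+1)^{-1}\le4$, and Cauchy–Schwarz gives $\mathbb E\operatorname{tr}K\ge B^2/4-B$. For fixed $\delta$, the ratio is $\Omega(B/\log^2B)$.

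## 6 Conclusion

In random order, and for fixed $\delta$, failing to predict $B$ linear queries costs a factor $\Theta(\log d/\log\log d)$ in their total squared error, where $d=\min\{n,B\}$. These results are theoretical: the constants are large and we report no experiments. The lower bound uses coefficients in $[0,1]$. Whether queries with coefficients in $\{0,1\}$ admit a smaller ratio remains open.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023.

[2] M. R. Aminian, R. Niazadeh, P. Nuti. Stationary online contention resolution schemes: theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

[3] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. Annals of Statistics, 2011.

[4] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML 2018.

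[5] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.

[6] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. Random Structures & Algorithms, 1998.

[7] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[8] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.

[9] S. Im, R. Kumar, S. Li, A. Petety, M. Purohit. Online load and graph balancing for random order inputs. arXiv:2405.07949, 2024.

[10] F. Kelly. Charging and rate control for elastic traffic. European Transactions on Telecommunications, 1997.

[11] M. Khoshmehr, F. Beltran. Residual privacy budgeting with weighted scarcity allocation for online query answering. arXiv:2608.22185, 2026.

[12] R. Horn, C. Johnson. *Matrix Analysis*, second edition. 2013.

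[13] C. Li, M. Hay, V. Rastogi, G. Miklau, A. McGregor. Optimizing linear counting queries under differential privacy. PODS 2010.

[14] M. Mazmudar, T. Humphries, J. Liu, M. Rafuse, X. He. Cache me if you can: accuracy-aware inference engine for differentially private data exploration. PVLDB, 2022.

[15] P. Mundra, A. Sealfon, Z. Sun, Q. C. Liu. LAPRAS: Learning-augmented private answering for linear query streams. ICML 2026. arXiv:2605.01960.

[16] A. Nikolov, H. Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.

[17] A. Nikolov, H. Tang, J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. STOC 2026. arXiv:2605.08358.

[18] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probability Theory and Related Fields, 2016.

[19] J. A. Tropp. Freedman's inequality for matrix martingales. Electronic Communications in Probability, 2011.

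## Appendix A. Theoretical Analysis

Throughout, $E$ is fixed and $\Gamma=\Gamma(E)$. The matrix $K_E$ is then deterministic, although the algorithm does not know it. We write $\operatorname{avg}_j$ for the average over $j=m+1,\dots,2m$.

We first record two sets of inequalities. Fix an orthogonal projection $\Pi$. For each row $s$ with $\Pi_{ss}\le1/2$, define $\alpha_s$ and $\beta_s$ from $\Pi$ as in (2). Summing over any set of such rows,

$$\|\alpha_s\|^2=\frac{\Pi_{ss}}{1-\Pi_{ss}}\le2\Pi_{ss},\qquad\sum_s\beta_s\beta_s^\top\preceq4(I-\Pi),\qquad\sum_s\alpha_s\alpha_s^\top\preceq4(\Pi-\operatorname{diag}\Pi)^2\preceq4I. \tag{7}$$

Next, let $K$ be feasible for a matrix with a column $c$, and let $\Pi_\lambda$ project onto the eigenspaces of $K$ with eigenvalue above $\lambda$. Summing a geometric series in each eigendirection gives

$$\sum_{\lambda\in\mathbb D}\lambda\operatorname{rank}\Pi_\lambda\le2\operatorname{tr}K,\qquad\sum_{\lambda\in\mathbb D}\frac{\|(I-\Pi_\lambda)c\|^2}\lambda\le2c^\top K^+c\le2. \tag{8}$$

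**Lemma A.1 (Transfer).** For $s\in A\subseteq E$ with $|A|\le 2m$, let $f(A,s)$ be a deterministic $d\times d$ matrix with $0\preceq f(A,s)\preceq I$. Suppose that $\sum_{s\in A}\operatorname{tr}f(A,s)\le\mu$ for every such $A$. Put $\bar f=\operatorname{avg}_j\sum_{s\in A_j}f(A_j,s)$, and let $\xi$ be the largest eigenvalue of $\sum_{u\in U}f(A(u),u)-24\bar f$. Then, with $\kappa=1+10e$,
$$\mathbb Ee^{\xi/\kappa}\le\min\{d,\,2+8\mu\}.$$

*Proof.* Tropp's supermartingale inequality [19] states the following. If $X_t$ are adapted symmetric $d\times d$ matrices and $V_t$ are predictable with $\log\mathbb E_{t-1}e^{X_t}\preceq V_t$, then $\mathbb E\operatorname{tr}\exp(\sum X_t-\sum V_t)\le d$.

Let $0\preceq Y_t\preceq I$ be adapted and let $\gamma=\pm1$. By convexity, $\mathbb E_{t-1}e^{\gamma Y_t}\preceq I+(e^\gamma-1)\mathbb E_{t-1}Y_t$. So the matrix
$$G=\gamma\sum_tY_t-(e^\gamma-1)\sum_t\mathbb E_{t-1}Y_t$$
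satisfies $\mathbb E\operatorname{tr}e^G\le d$. It follows that
$$\mathbb E\operatorname{tr}(e^G-I-G)\le(e^\gamma-1-\gamma)\,\mathbb E\sum_t\operatorname{tr}Y_t\le\mathbb E\sum_t\operatorname{tr}Y_t.$$
Since $e^z-1-z\ge\max\{0,e^z/2-1\}$, the largest eigenvalue $\xi'$ of $G$ satisfies

$$\mathbb Ee^{\xi'}\le\min\Big\{d,\ 2+2\,\mathbb E\sum_t\operatorname{tr}Y_t\Big\}. \tag{9}$$

We apply (9) three times, obtaining variables $\xi_1,\xi_2,\xi_3$. By symmetry as in (5), the expected sum of traces is at most $4\mu$ each time.

**Labels.** Let $F_j=\mathbb E[f(A_j,v_j)\mid v_1,\dots,v_{j-1}]$. This is an average of $f(A_{j-1}\cup\{u\},u)$ over at most $5m$ rows $u$, including all of $U$. Condition on $T$ and reveal the labels one at a time, with $\gamma=1$. This gives
$$\sum_{u\in U}f(A(u),u)\preceq5(e-1)\sum_jF_j+\xi_1I.$$

**Forward.** Given $v_1,\dots,v_m$, reveal $v_{m+1},\dots,v_{2m}$ in order, with $\gamma=-1$. This gives
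$$(1-1/e)\sum_jF_j\preceq\sum_jf(A_j,v_j)+\xi_2I.$$

**Reverse.** Given $A_{2m}$, reveal $v_{2m},\dots,v_{m+1}$ in this order, with $\gamma=1$. At its turn, $v_j$ is uniform in the known set $A_j$. Since $j>m$,
$$\sum_jf(A_j,v_j)\preceq(e-1)\bar f+\xi_3I.$$

As $5e(e-1)<24$, the three bounds give $\xi\le\xi_1+5e(\xi_2+\xi_3)$. Convexity of the exponential finishes the proof. ∎

**Lemma A.2 (Uniform Transfer).** Let $z(A,s)\in\mathbb R^d$ be deterministic. Put $z_u=z(A(u),u)$ and $H=\operatorname{avg}_j\sum_{s\in A_j}z(A_j,s)z(A_j,s)^\top$. There are an absolute constant $C_0$ and a variable $h'\ge0$, determined by $T$ and the labels, such that $\mathbb Eh'\le C_0\,\mathbb E\ln\det(I+H)$ and
$$\sum_{u\in U}\min\{1,z_u^\top Vz_u\}\le h'+C_0\operatorname{tr}\big(V(I+H)\big)\qquad\text{for all }V\succeq0.$$

*Proof.* For $\vartheta\in\mathbb R^d$, put
$$g(\vartheta)=\sum_u\min\{1,\langle z_u,\vartheta\rangle^2\}-24\,\vartheta^\top H\vartheta.$$
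Lemma A.1 in dimension one gives $\mathbb Ee^{g(\vartheta)/\kappa}\le1$ for each $\vartheta$. So $\mathcal Z=\int e^{g/\kappa}\,dN(0,I)$ satisfies $\mathbb E\ln\mathcal Z\le0$.

Fix any outcome and any $V\succeq0$. Let $\Sigma=V+(I+H)^{-1}$ and $\mathcal D=\ln\det(I+H)$. By Jensen's inequality,
$$\int g\,dN(0,\Sigma)\le\kappa\,\mathrm{KL}\big(N(0,\Sigma)\,\|\,N(0,I)\big)+\kappa\ln\mathcal Z.$$
The divergence equals $\frac12(\operatorname{tr}\Sigma-d-\ln\det\Sigma)$, which is at most $\frac12(\operatorname{tr}V+\mathcal D)$. Also $\operatorname{tr}(H\Sigma)\le\operatorname{tr}(HV)+\mathcal D$, since $y/(1+y)\le\ln(1+y)$.

Let $c_0=\mathbb E\min\{1,\gamma^2\}>0$ for a standard normal $\gamma$. Under $N(0,\Sigma)$, the mean of $\min\{1,\langle z_u,\vartheta\rangle^2\}$ is at least $c_0\min\{1,z_u^\top Vz_u\}$.

The claimed inequality follows with $C_0=(24+\kappa/2)/c_0$ and $h'=C_0\mathcal D+(\kappa/c_0)\ln\mathcal Z$. Taking $V=0$ shows that $h'\ge0$. ∎

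**Proof of Lemma 4.1.** Fix $\lambda\in\mathbb D$. Let $\Psi$ have the eigenvectors of $K_E$, with each eigenvalue $g$ replaced by $g/\lambda$ if $g>\lambda$ and by $0$ otherwise. Apply Lemma A.2 to
$$z(A,s)=\big(\Psi\beta_\lambda(A,s),\,-\alpha_\lambda(A,s)\big)\in\mathbb R^E\times\mathbb R^E,$$
and call the resulting objects $H_\lambda$ and $h_\lambda$. Put $h=2\sum_{\lambda\in\mathbb D}\lambda h_\lambda$.

**The mean of $h$.** By (7), the first diagonal block of $H_\lambda$ is at most $4\Psi^2$. The second has trace at most $2\operatorname{avg}_j\operatorname{rank}\Pi_\lambda(A_j)$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality [12]). So
$$\ln\det(I+H_\lambda)\le\sum_{g>\lambda}\ln(1+4g^2/\lambda^2)+2\operatorname{avg}_j\operatorname{rank}\Pi_\lambda(A_j),$$
where $g$ runs over the eigenvalues of $K_E$.

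Multiply by $\lambda$ and sum over $\mathbb D$. For each $g$ we have $\sum_{\lambda<g}\lambda\ln(1+4g^2/\lambda^2)\lesssim g$. For the second term, use (8) and $\operatorname{tr}\widehat K_{A_j}\le2\Gamma$. This gives $\mathbb Eh\lesssim\Gamma$.

**Columns.** Let $c_i$ be the $i$-th column of $W_E$. Put $c_{i,\lambda}=(I-\Psi\Psi^+)c_i$ and $\vartheta_{i,\lambda}=(\Psi^+c_i,\,c_{i,\lambda})$. For eligible rows $\beta=e_s-\alpha$, and for other rows $\alpha=\beta=0$. In both cases,

$$\big|\langle z(A,s),\vartheta_{i,\lambda}\rangle-\langle\beta_\lambda(A,s),c_i\rangle\big|\le|(c_{i,\lambda})_s|. \tag{10}$$

We claim that

$$\sum_\lambda\frac{\|c_{i,\lambda}\|^2}\lambda\le2,\qquad\sum_\lambda\frac{\|\vartheta_{i,\lambda}\|^2}\lambda\le4,\qquad\sum_\lambda\frac{\vartheta_{i,\lambda}^\top H_\lambda\vartheta_{i,\lambda}}\lambda\le20. \tag{11}$$

The first bound is (8) for $K_E$. The second follows from the first, together with $\sum_{\lambda<g}\lambda/g^2\le2/g$ and $c_i^\top K_E^+c_i\le1$. For the third, (7) and (10) give
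$$\vartheta_{i,\lambda}^\top H_\lambda\vartheta_{i,\lambda}\le8\operatorname{avg}_j\big\|(I-\Pi_\lambda(A_j))\,c_i|_{A_j}\big\|^2+2\|c_{i,\lambda}\|^2,$$
and (8) applies to each $\widehat K_{A_j}$.

**Summing over levels.** Given $p\ge0$, let $V_\lambda=\lambda^{-2}\sum_ip_i\vartheta_{i,\lambda}\vartheta_{i,\lambda}^\top$. The $i$-th entry of $b_{u,\lambda}$ is $\langle\beta_\lambda(A(u),u),c_i\rangle$. So (10) gives
$$\min\{\lambda,\langle p,a_{u,\lambda}\rangle\}\le2\lambda\min\{1,z_u^\top V_\lambda z_u\}+\frac2\lambda\sum_ip_i(c_{i,\lambda})_u^2.$$
Sum over $u$ using Lemma A.2, and then over $\lambda$ using (11). The total is at most $h+(48C_0+4)\|p\|_1$. Take $C_1=48C_0+4$. ∎

**Proof of Lemma 4.2.** The matrix $K_T$ depends on the training rows, so (5) cannot be applied to it directly. We compare it with $K_E$.

**Comparison.** Let $K_*$ be the principal submatrix of $K_E$ on $T$, and put $K'=K_TK_*^+K_T$. The compression of $K_*^+$ to the column span of $W_T$ satisfies the constraints in (F3). First-order optimality of $K_T^+$ therefore gives $\operatorname{tr}(K_T(K_*^+-K_T^+)K_T)\le0$. Thus $\operatorname{tr}K'\le\operatorname{tr}K_T\le\Gamma$.

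The range of $K_T$ lies in that of $K_*$. So for $\alpha$ supported on $T$, Cauchy–Schwarz gives

$$\alpha^\top K_T\alpha\le(\alpha^\top K_E\alpha)^{1/2}(\alpha^\top K'\alpha)^{1/2}. \tag{12}$$

Every $A$ with $|A|\le2m$ has rank $r\le2D$, and the nonzero eigenvalues of $\widehat K_A$ are within a factor $r+1$ of each other. So the number $J$ of distinct projections $\Pi_\lambda(A)$ is at most $\log_2(r+1)+3\lesssim R$.

**The factor with $K'$.** Let $Y(A,s)$ be the sum of $\alpha\alpha^\top$ over the distinct vectors $\alpha_\lambda(A,s)$. By (7) and the definition of eligibility,
$$\operatorname{tr}Y(A,s)\le1+\sum_{\lambda\in\mathbb D:\ \lambda\ge2(\widehat K_A)_{ss}}\frac{2(\widehat K_A)_{ss}}\lambda\le3.$$
Also by (7), $\sum_sY(A,s)\preceq4JI$ and $\sum_s\operatorname{tr}Y(A,s)\le2rJ$. Lemma A.1 with $f=Y/3$, followed by Jensen's inequality, shows that $\sum_uY(A(u),u)$ has expected operator norm $O(R)$. Since $\operatorname{tr}K'\le\Gamma$ always holds,

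$$\mathbb E\sum_{u\in U}\max_\lambda\alpha_{u,\lambda}^\top K'\alpha_{u,\lambda}\lesssim R\,\Gamma. \tag{13}$$

**The factor with $K_E$.** We use a two-scale form of the Rademacher–Menshov argument. Fix $A$, and list its distinct projections as $\Pi^1\preceq\dots\preceq\Pi^J$, with $\Pi^0=0$. Let $k=\lceil\sqrt J\rceil$. Write each $\Pi^i$ as the *anchor* $\Pi^{k\lfloor i/k\rfloor}$ plus a *difference*, which is also a projection.

The distinct anchors sum to at most $kI$. The differences also sum to at most $kI$, because differences with distinct anchors have orthogonal ranges. Write $\|y\|_E^2=y^\top K_Ey$. Every projection $\Pi$ has $\sum_s\|\Pi e_s\|_E^2=\operatorname{tr}(\Pi K_E)$. Hence
$$\sum_{s\in A}\max_i\|\Pi^ie_s\|_E^2\le4k\Gamma.$$
By (2), $\|\alpha_\lambda(A,s)\|_E^2\le8\|\Pi_\lambda e_s\|_E^2+2(K_E)_{ss}$. Using (5) and $|U|\le4m$, we get

$$\mathbb E\sum_{u\in U}\max_\lambda\alpha_{u,\lambda}^\top K_E\alpha_{u,\lambda}\lesssim\sqrt R\,\Gamma. \tag{14}$$

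By Cauchy–Schwarz, (12), (13) and (14) together give the bound $O(R^{3/4}\Gamma)$. ∎
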